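\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Event-Triggered Control of SIS Spreading Processes:\\ Exact Ultimate Bounds up to Prevalence One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hashimoto, Onoue, Ogura and Ushio gave a sufficient condition for a distributed event-triggered controller to bring a networked susceptible-infected-susceptible (SIS) epidemic below prescribed thresholds. In this paper, we replace their condition with a convex program whose solution bounds the long-run prevalence at every node, for all networks and all admissible gains. If no long-run prevalence exceeds $1/2$, or if the controller can at most halve the infection rates, this bound equals the worst case over the initial states of the epidemic and of the controller. The resulting test is then necessary and sufficient apart from ties, whereas the earlier condition loses a factor of at least $M$ for $M$ disjoint groups of nodes. The level $1/2$ is sharp. Given a margin, nodewise thresholds of at most $1/2$ can be verified in polynomial time, while for any larger level the verification is coNP-hard.
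\end{abstract}

\end{frontmatter}

\section{Introduction}

The deterministic susceptible-infected-susceptible (SIS) model on a network is a standard setting for studying how treatment and contact restrictions contain an epidemic \cite{ly,mei,survey}. Such measures are costly to revise. It is therefore natural to hold them fixed until the prevalence has moved appreciably, which is the principle of \emph{event-triggered control} \cite{heemels,postoyan}.

Hashimoto, Onoue, Ogura and Ushio \cite{hoou} introduced a distributed controller of this kind for the SIS model. Their objective is that the prevalence in each of $M$ groups of nodes eventually stays below a threshold. Their main result, \cite[Theorem~1]{hoou}, is a sufficient condition for this objective. It is derived from a linear Lyapunov function, whose weights must be chosen beforehand. When the condition fails, one does not learn whether the controller is inadequate or the estimate is loose.

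Sharper results are known for inputs that are updated \emph{continuously}. Ye, Liu, Anderson and Cao \cite{ye} proved that, under decentralized feedback on the recovery rates, the endemic equilibrium is unique and attracts all nonzero states when it exists. Gracy, Ye and Anderson \cite{gracy} studied this class of controllers for two viruses. Wang et al.\ \cite{wang} kept each node below a given level by scaling its incoming infection rates, and Walsh et al.\ \cite{walsh} used adaptive gains to eliminate the disease. These results do not cover the closed loop of \cite{hoou}, for two reasons. First, its inputs depend on stored samples, so the long-run state depends on the history. Second, each node restricts its \emph{outgoing} contacts, so a more infected node may transmit less and the dynamics need not be monotone. We know of no sharper analysis of this closed loop than \cite[Theorem~1]{hoou}.

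The aim of this paper is to find the thresholds that this controller actually achieves. The contribution has three parts:
\begin{enumerate}[(i)]
\item For all admissible gains, the solution $z$ of a convex program bounds the long-run state componentwise. If the long-run prevalences are at most $1/2$, or the controller can at most halve the infection rates, then $z$ is the exact worst case over all initial states and stored samples; see Theorem~\ref{thm:main}.
\item In these cases our condition is implied by that of \cite{hoou}, and the gap is large on every network. For $M$ disjoint groups, we require the \emph{maximum} of $M$ ratios to be less than one. The condition of \cite{hoou} forces their \emph{sum} to be less than one, whatever the Lyapunov weights; see Proposition~\ref{prop:compare}.
\item Given a margin, nodewise thresholds of at most $1/2$ can be verified in polynomial time. For every $\gamma>1/2$, the same problem with thresholds of at most $\gamma$ is coNP-hard; see Theorem~\ref{thm:complexity}.
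\end{enumerate}
If all nodes are required to take a fresh sample at time zero, the upper bound and the hardness result are unchanged. Exactness is then proved under an additional balance condition on the triggering gains (Proposition~\ref{prop:sync}).

Our approach builds on the theory of cooperative systems with concave nonlinearities \cite{ly,smith86}, from which we take the comparison and scaling arguments. Replacing a humped nonlinearity by its monotone envelope is a known device in population dynamics (see, e.g., \cite{thieme}), and a convex program was used in \cite{zhang} to compute the final size of an epidemic as a fixed point. What is new here is that the event-triggered loop itself realizes the comparison bound, and that this exactness ends at a computational threshold.

Sections~\ref{sec:model} and~\ref{sec:etc} recall the model and the controller. Section~\ref{sec:stability} contains the main theorem, and Section~\ref{sec:synthesis} applies it to the choice of gains. Section~\ref{sec:discussion} treats the comparison with \cite{hoou}, the initialization and the complexity. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

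\smallskip
\textit{(Notation and convention):} Inequalities between vectors are componentwise, and $[x,x']$ is the box between $x\le x'$. We write $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, and $\supp(x)=\{i:x_i\ne0\}$.

A vector field $E$ is \emph{cooperative} if $E_i$ is nondecreasing in $x_j$ for all $j\ne i$. We use the classical \emph{comparison principle} \cite{walter} in the following form. Let $E$ be Lipschitz and cooperative on $[0,1]^n$, and let $x,x'$ be continuous, piecewise $C^1$ curves in $[0,1]^n$. If $\dot x\le E(x)$, $\dot x'\ge E(x')$ and $x(0)\le x'(0)$, then $x(t)\le x'(t)$ for all $t\ge0$.

\section{System description and control objective}\label{sec:model}

The model and the objective are those of \cite{hoou}.

\subsection{Deterministic SIS model}

Let $(\mathcal V,\mathcal E)$ be a directed graph with $\mathcal V=\{1,\dots,n\}$ and a self-loop at every node. No connectivity is assumed. The prevalence $x_i\in[0,1]$, that is, the infected fraction of subpopulation $i$, obeys
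\begin{equation}\label{eq:sis}
\dot x_i=-(\delta_i+u_i)x_i+(1-x_i)\sum_j(\beta_{ji}-v_{ji})x_j .
\end{equation}
Here $\delta_i>0$ and $\beta_{ji}>0$ are the baseline recovery and infection rates, and $u_i$, $v_{ji}$ are the inputs. Throughout, $\sum_j$ runs over those $j$ with $(j,i)\in\mathcal E$.

\subsection{Control objective}

Let nonzero vectors $w_1,\dots,w_M\in\{0,1\}^n$ and thresholds $\bar d_1,\dots,\bar d_M>0$ be given. The objective is \emph{achieved} if every closed-loop solution has a time $t'$ such that
\begin{equation}\label{eq:objective}
w_m^\T x(t)\le\bar d_m,\qquad t\ge t',\quad m=1,\dots,M.
\end{equation}
We call the objective \emph{nodewise} if it consists of one constraint $x_i\le\bar x_i$ for each node. We call it \emph{capped} if it includes such a constraint with $\bar x_i\le1/2$ for each node, possibly along with constraints on groups.

\section{Event-triggered control}\label{sec:etc}

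In the controller of \cite{hoou}, node $i$ stores a sample $\hat x_i$ and applies $u_i=k_i\hat x_i$ and $v_{ij}=l_{ij}\hat x_i$. The sample is held while
\begin{equation}\label{eq:trigger}
|x_i(t)-\hat x_i(t)|<\sigma_ix_i(t)+\eta_i,
\end{equation}
and is reset to $x_i(t)$ when \eqref{eq:trigger} fails. The gains are always assumed to be \emph{admissible}:
\begin{equation}\label{eq:gains}
k_i>0,\qquad 0<l_{ij}\le\beta_{ij},\qquad \sigma_i,\eta_i\in(0,1).
\end{equation}
The closed loop is $\dot x=f(x,\hat x)$, where
\begin{equation}\label{eq:f}
f_i(x,h)=-(\delta_i+k_ih_i)x_i+(1-x_i)\sum_j(\beta_{ji}-l_{ji}h_j)x_j .
\end{equation}
For $x\in[0,1]^n$, the field $f(x,h)$ is nonincreasing in $h$. For fixed $h\in[0,1]^n$, it is cooperative in $x$.

The state of the closed loop is the pair $(x,\hat x)$, as in the hybrid description of event-triggered systems \cite{postoyan}. Accordingly, a \emph{solution} may start from any $x(0),\hat x(0)\in[0,1]^n$ that satisfy \eqref{eq:trigger}. This covers nodes whose first samples are taken at different times, by moving the time origin to the last of these times. We call the special case $\hat x(0)=x(0)$ a \emph{simultaneous start}.

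Solutions remain in $[0,1]^n$ \cite[Proposition~1]{hoou}. Since $f$ is bounded and $\eta_i>0$, the time between two updates of a node is bounded away from zero. Hence solutions exist for all $t\ge0$. For $w\ge0$ define
\begin{equation}\label{eq:J}
J(w)=\sup_{\text{solutions}}\ \limsup_{t\to\infty}\,w^\T x(t),
\end{equation}
and let $J_0(w)\le J(w)$ be the same supremum over simultaneous starts. The objective is achieved if $J(w_m)<\bar d_m$ for all $m$, and it fails if $J(w_m)>\bar d_m$ for some $m$.

\section{Stability analysis}\label{sec:stability}

We first introduce the functions that enter the main theorem. For $i\in\mathcal V$ and $(j,i)\in\mathcal E$, let
\begin{align*}
\phi_i(s)&=\max\{0,(1-\sigma_i)s-\eta_i\}, && s\ge0,\\
a_i(s)&=\bigl(\delta_i+k_i\phi_i(s)\bigr)\frac{s}{1-s}, && 0\le s<1,\\
g_{ji}(s)&=\bigl(\beta_{ji}-l_{ji}\phi_j(s)\bigr)s, && s\ge0,
\end{align*}
and write $\phi(x)=[\phi_1(x_1),\dots,\phi_n(x_n)]^\T$. By \eqref{eq:trigger}, every solution satisfies $\hat x\ge\phi(x)$. Thus $g_{ji}(s)$ bounds the infection sent from $j$ to $i$ when $x_j=s$.

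The function $a_i$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$. It is convex, being a product of nonnegative, nondecreasing convex functions. The function $g_{ji}$ is the minimum of the line $\beta_{ji}s$ and a concave parabola with vertex at
\begin{equation}\label{eq:pi}
\pi_{ji}=\frac{\beta_{ji}+l_{ji}\eta_j}{2l_{ji}(1-\sigma_j)}>\frac12 .
\end{equation}
It follows the parabola from the point $\eta_j/(1-\sigma_j)<\pi_{ji}$ onward. Hence $g_{ji}$ is concave and attains its maximum at $\pi_{ji}$. Its envelope
\[
\bar g_{ji}(s)=g_{ji}(\min\{s,\pi_{ji}\})
\]
is concave and nondecreasing. We shall use the following two facts:
\begin{gather}
\beta_{ji}s(1-s)\le g_{ji}(s)\le\bar g_{ji}(s)\le\beta_{ji}s,\label{eq:gbounds}\\
a_i(s)/s\ \text{ is strictly increasing},\qquad \bar g_{ji}(s)/s\ \text{ is nonincreasing}.\label{eq:scaling}
\end{gather}
Finally, let $\pi\in\mathbb R^n$ have the entries $\pi_j=\min_{i:(j,i)\in\mathcal E}\pi_{ji}$, and consider the program
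\begin{equation}\label{eq:program}
\max_{x\in\mathcal K}\ \one^\T x,\qquad
\mathcal K=\Bigl\{x\in[0,1)^n:\ a_i(x_i)\le\sum_j\bar g_{ji}(x_j),\ i\in\mathcal V\Bigr\}.
\end{equation}

\begin{mythm}\label{thm:main}
For all admissible gains, the program \eqref{eq:program} is convex and has a unique solution $z$. Moreover:
\begin{enumerate}[(i)]
\item Every solution satisfies $\limsup_{t\to\infty}x_i(t)\le z_i$ for all $i$. In particular, the objective \eqref{eq:objective} is achieved if
\begin{equation}\label{eq:test}
w_m^\T z<\bar d_m,\qquad m=1,\dots,M.
\end{equation}
\item We have $z\le\pi$ if and only if $J(e_j)\le\pi_j$ for all $j$. In this case
\begin{equation}\label{eq:exact}
J(w)=w^\T z\qquad\text{for all }w\ge0 .
\end{equation}
\end{enumerate}
\end{mythm}

The condition in (ii) can be read either from the program or from the behavior of the closed loop. If $l_{ji}\le\beta_{ji}/2$ on all edges, then $\pi\ge\one$ and its first form holds. If a capped objective is achieved, then its second form holds by \eqref{eq:pi}. We therefore obtain a two-sided test.

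\begin{mycor}\label{cor:iff}
Suppose that the objective is capped, or that $l_{ji}\le\beta_{ji}/2$ on all edges. Then the objective is achieved if $w_m^\T z<\bar d_m$ for all $m$, and only if $w_m^\T z\le\bar d_m$ for all $m$.
\end{mycor}

\begin{myrem}
The bound is exact because a node can settle just short of its next update. It then keeps a sample that is almost as low as \eqref{eq:trigger} permits. Step~4 below shows that all nodes can do so together and forever.
\end{myrem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the program.} The set $\mathcal K$ contains $0$, and it is convex because $a_i$ is convex and $\bar g_{ji}$ is concave. It is compact, since $a_i(x_i)\le\sum_j\beta_{ji}$ keeps $x_i$ away from $1$. As the $\bar g_{ji}$ are nondecreasing, the componentwise maximum of two points of $\mathcal K$ lies in $\mathcal K$. Hence a maximizer $z$ of \eqref{eq:program} satisfies $x\le z$ for all $x\in\mathcal K$, and it is unique. If the $i$th constraint were strict at $z$, we could increase $z_i$ within $\mathcal K$. Therefore
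\begin{equation}\label{eq:z}
a_i(z_i)=\sum_j\bar g_{ji}(z_j),\qquad i\in\mathcal V.
\end{equation}

\emph{Step 2: the upper bound.} Since $\hat x\ge\phi(x)$, every solution satisfies
\begin{equation}\label{eq:F}
\dot x_i\le F_i(x):=-\bigl(\delta_i+k_i\phi_i(x_i)\bigr)x_i+(1-x_i)\sum_j\bar g_{ji}(x_j).
\end{equation}
Let $\xi_j=\limsup_{t\to\infty}x_j(t)$. Fix $i$ and a number $c>\sum_j\bar g_{ji}(\xi_j)$. For all large $t$,
\[
\dot x_i\le-\bigl(\delta_i+k_i\phi_i(x_i)\bigr)x_i+(1-x_i)c .
\]
The right-hand side is strictly decreasing in $x_i\in[0,1]$ and vanishes at $a_i^{-1}(c)$. Hence $\xi_i\le a_i^{-1}(c)<1$. Letting $c$ decrease to $\sum_j\bar g_{ji}(\xi_j)$ shows that $\xi\in\mathcal K$. Thus $\xi\le z$, which proves (i).

\emph{Step 3: an equilibrium with the lowest samples.} Let $S=\supp(z)$ and $\alpha=\min\{1/2,\,1-\max_jz_j\}>0$. By \eqref{eq:pi}--\eqref{eq:scaling},
\[
g_{ji}(\alpha z_j)=\bar g_{ji}(\alpha z_j)\ge\alpha\bar g_{ji}(z_j),\qquad
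g_{ji}(z_j)\ge(1-z_j)\beta_{ji}z_j\ge\alpha\bar g_{ji}(z_j).
\]
By concavity, $g_{ji}\ge\alpha\bar g_{ji}(z_j)$ on the whole interval $[\alpha z_j,z_j]$. Together with \eqref{eq:z}, this gives
\[
a_i(\alpha z_i)\le\alpha a_i(z_i)\le\sum_jg_{ji}(x_j)\le a_i(z_i),\qquad x\in[\alpha z,z].
\]
So the continuous map with components $a_i^{-1}(\sum_jg_{ji}(x_j))$ sends $[\alpha z,z]$ into itself. By Brouwer's theorem it has a fixed point $y$. This point satisfies
\begin{equation}\label{eq:y}
y\le z,\qquad\supp(y)=S,\qquad a_i(y_i)=\sum_jg_{ji}(y_j),\quad i\in\mathcal V.
\end{equation}
The last identity says that $f(y,\phi(y))=0$.

\emph{Step 4: solutions that stay near $y$.} We show that
\begin{equation}\label{eq:lower}
J(w)\ge w^\T y\qquad\text{for all }w\ge0 .
\end{equation}
Take $\lambda\in(0,1)$ so close to $1$ that $\lambda y_i>\phi_i(y_i)$ for all $i\in S$. By \eqref{eq:y},
\begin{equation}\label{eq:ray}
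f_i(sy,\phi(y))=s(1-s)\,y_i\,a_i(y_i),\qquad 0\le s\le1 .
\end{equation}
Put $h=\phi(y)+\zeta(y-\phi(y))$. By \eqref{eq:ray} and continuity, a small enough $\zeta\in(0,1)$ gives
\begin{equation}\label{eq:h}
\phi_i(y_i)<h_i<\lambda y_i,\qquad f_i(\lambda y,h)>0,\qquad i\in S.
\end{equation}
For $i\notin S$ we have $y_i=h_i=0$ and $f_i(\lambda y,h)\ge0$. Also $f(y,h)\le f(y,\phi(y))=0$. By the comparison principle, the box $[\lambda y,y]$ is invariant under $\dot x=f(x,h)$.

For $x$ in this box and $i\in S$, we have $x_i-h_i>0$ and
\[
(1-\sigma_i)x_i-\eta_i\le\phi_i(y_i)<h_i .
\]
For $i\notin S$ we have $x_i=h_i=0$. Thus \eqref{eq:trigger} holds with $\hat x=h$ throughout the box. The solution starting from $(x(0),\hat x(0))=(y,h)$ is therefore never updated, and it satisfies $x(t)\ge\lambda y$ for all $t$. Letting $\lambda\uparrow1$ proves \eqref{eq:lower}.

\emph{Step 5: if $y\le\pi$, then $y=z$.} If $y\le\pi$, we may replace $g_{ji}$ by $\bar g_{ji}$ in \eqref{eq:y}. Suppose that $y\ne z$. Then $\mu=\max_{j\in S}z_j/y_j>1$ and $z\le\mu y$. At a maximizing index $i$, \eqref{eq:scaling} gives
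\[
a_i(z_i)>\mu a_i(y_i)=\mu\sum_j\bar g_{ji}(y_j)\ge\sum_j\bar g_{ji}(\mu y_j)\ge\sum_j\bar g_{ji}(z_j).
\]
This contradicts \eqref{eq:z}.

We can now prove (ii). If $z\le\pi$, then $J(e_j)\le\pi_j$ for all $j$ by (i). Conversely, if $J(e_j)\le\pi_j$ for all $j$, then $y\le\pi$ by \eqref{eq:lower}, so $z=y\le\pi$ by Step~5. In this case (i) and \eqref{eq:lower} give \eqref{eq:exact}.
\end{proof}

\section{Event-triggered controller synthesis}\label{sec:synthesis}

Theorem~\ref{thm:main} leads to a description of all gains that achieve a capped objective with some margin. It also leads to an explicit time $t'$ in \eqref{eq:objective}, valid for all initial states.

\begin{myprop}\label{prop:design}
Let $b\in(0,1/2]^n$ satisfy $w_m^\T b<\bar d_m$ for all $m$, and let admissible gains satisfy
\begin{equation}\label{eq:design}
(1-b_i)\sum_j\bigl(\beta_{ji}-l_{ji}\phi_j(b_j)\bigr)b_j\le\bigl(\delta_i+k_i\phi_i(b_i)\bigr)b_i,\qquad i\in\mathcal V.
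\end{equation}
Put $\kappa=\min_ia_i(b_i)$. Then every solution satisfies $x(t)\le b/(1-e^{-\kappa t})$ for $t>0$. Hence \eqref{eq:objective} holds with
\begin{equation}\label{eq:time}
t'=\frac1\kappa\max_m\log\frac{\bar d_m}{\bar d_m-w_m^\T b}.
\end{equation}
Conversely, if admissible gains give $J(w_m)<\bar d_m$ for all $m$ and $J(e_i)<1/2$ for all $i$, then they satisfy \eqref{eq:design} for some such $b$.
\end{myprop}

The proof is in Appendix~A.

\begin{myrem}[On solving \eqref{eq:design}]
Fix the target profile $b$. For given triggering gains, \eqref{eq:design} is linear in the control gains $k_i,l_{ji}$. For given control gains, it is linear in $\sigma_i,\eta_i$ on the region where $\eta_i\le(1-\sigma_i)b_i$ for all $i$. Both stages of the emulation-based design of \cite{hoou} can thus be carried out with linear constraints. We do not claim that \eqref{eq:design} is jointly convex in $b$ and the gains.
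\end{myrem}

\section{Some discussions on the main theorem}\label{sec:discussion}

\subsection{On the conservativeness of the Lyapunov condition}

We recall the condition of \cite[Theorem~1]{hoou}. Fix weights $p\in\mathbb R^n_{>0}$ and $\epsilon>0$. Let $\psi_i(s)=(1-\sigma_i)s-\eta_i$ and
\begin{multline*}
\Psi(x)=\sum_{i}p_i\Bigl[-\bigl(\delta_i+k_i\psi_i(x_i)\bigr)x_i\\
+\sum_j\Bigl(\beta_{ji}-l_{ji}\psi_j(x_j)-\tfrac12l_{ji}(1-\sigma_j)(\sigma_j+\eta_j)x_i\Bigr)x_j\Bigr].
\end{multline*}
This is the quadratic $r^\T x-x^\T Qx$ of \cite{hoou}, written out. With $p_m^*=\min_{i\in\supp(w_m)}p_i$, the condition reads\footnote{We write a supremum because $\Psi$ need not be concave, although the arXiv version of \cite{hoou} states that $Q$ is always positive definite. For $n=2$, let $k_2,l_{21},l_{22}\to0$ with the other data fixed. The coefficient of $x_2^2$ then tends to zero, while that of $x_1x_2$ does not.}
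\begin{equation}\label{eq:old}
\theta^*:=\sup\{p^\T x:\ x\in\mathbb R^n,\ \Psi(x)+\epsilon\one^\T x\ge0\}\le p_m^*\bar d_m\quad\text{for all }m.
\end{equation}

\begin{myprop}\label{prop:compare}
Suppose that $z\le\pi$ or that the objective is capped. If \eqref{eq:old} holds for some $p$ and $\epsilon$, then \eqref{eq:test} holds. If, in addition, the $w_m$ have disjoint supports, then
\begin{equation}\label{eq:sum}
\sum_{m=1}^M\frac{w_m^\T z}{\bar d_m}<1 .
\end{equation}
\end{myprop}

The proof is in Appendix~B. To see the size of the gap, let $z\le\pi$ and take $M$ disjoint groups with thresholds $\bar d_m=\chi\,w_m^\T z>0$. The objective is achieved for every $\chi>1$, and \eqref{eq:test} certifies this. By \eqref{eq:sum}, no choice of Lyapunov weights certifies it unless $\chi>M$. For nodewise objectives this factor is $n$.

\begin{myrem}
When $z\not\le\pi$, we do not claim that \eqref{eq:old} implies \eqref{eq:test}. The two bounds can then be combined. The proof in \cite{hoou} gives $\limsup_{t\to\infty}p^\T x(t)\le\theta^*$. Hence, for all admissible gains,
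\[
J(w_m)\le\max\{w_m^\T x:\ 0\le x\le z,\ p^\T x\le\theta^*\}\le\min\{w_m^\T z,\ \theta^*/p_m^*\}.
\]
\end{myrem}

\subsection{On the simultaneous start}

The solutions constructed in Step~4 begin with samples that are already out of date. We now ask whether the bound can also be reached from fresh samples. For $i\in S=\supp(z)$, define the relative tolerance
\[
\rho_i=1-\frac{\phi_i(z_i)}{z_i}=\min\Bigl\{1,\ \sigma_i+\frac{\eta_i}{z_i}\Bigr\},\qquad \rho=\max_{i\in S}\rho_i .
\]

\begin{myprop}\label{prop:sync}
Suppose that $0\ne z\le\pi$, and let $w\ge0$.
\begin{enumerate}[(i)]
\item If finitely many updates are allowed besides those triggered by \eqref{eq:trigger}, then the supremum of $\limsup_{t\to\infty}w^\T x(t)$ over simultaneous starts equals $w^\T z$.
\item If $(1+\sigma_i)\rho\le2\rho_i$ for all $i\in S$, then no extra update is needed, that is, $J_0(w)=w^\T z$.
\item If $z\le\frac12\one$, then $(1-\rho)\,w^\T z\le J_0(w)\le w^\T z$.
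\end{enumerate}
\end{myprop}

The proof is in Appendix~C. The balance condition in (ii) holds whenever the $\rho_i$ are within a factor $2/(1+\max_i\sigma_i)$ of one another. Part~(i) shows that, when $z\le\pi$, no argument using only the error bound \eqref{eq:trigger} can improve on $z$, even for a simultaneous start.

\subsection{On the level one half}

Above $\pi_{ji}$, a rise in $x_j$ can reduce the infection sent to node $i$, and $\pi_{ji}$ can be arbitrarily close to $1/2$. The next theorem shows that this effect rules out an efficient exact test for higher thresholds, unless $\mathrm P=\mathrm{NP}$. We consider nodewise objectives with rational data and write
\[
\Delta=\max_i\bigl(J(e_i)-\bar x_i\bigr).
\]
The objective is achieved if $\Delta<0$ and fails if $\Delta>0$.

\begin{mythm}\label{thm:complexity}
\begin{enumerate}[(i)]
\item For all admissible gains and $\nu\in(0,1)$, the vector $z$ can be computed to accuracy $\nu$ in time polynomial in the input size and $\log(1/\nu)$. If $\bar x_i\le1/2$ for all $i$ and $|\Delta|\ge\nu$, then one can decide in such time whether the objective is achieved.
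\item For every rational $\gamma\in(1/2,1)$ there is $c_\gamma>0$ such that this decision is coNP-hard for strongly connected networks with $\bar x_i\le\gamma$ for all $i$ and $|\Delta|\ge c_\gamma/n$. This remains true for simultaneous starts, with $J_0$ in place of $J$.
\end{enumerate}
\end{mythm}

The proof is in Appendix~D. The reduction stores a truth assignment in samples that are never updated. It checks the assignment at nodes whose outgoing infection is largest at prevalence about $1/2$.

\section{Numerical example}\label{sec:example}

The following example can be checked by hand.

\textit{(Problem setup):} Take any network of $50$ nodes with $\sum_j\beta_{ji}=0.2$ and $\delta_i=0.1$ for all $i$. Let $k_i=0.82$, $l_{ji}=\beta_{ji}$, $\sigma_i=0.1$ and $\eta_i=0.01$.

\textit{(Results):} We have $\phi_i(0.1)=0.08$ and $a_i(0.1)=\sum_jg_{ji}(0.1)=0.0184$. Thus $y=0.1\cdot\one$ lies in $\mathcal K$ and satisfies \eqref{eq:y}, and Step~5 gives $z=0.1\cdot\one$. All $\rho_i$ equal $0.2$, so Proposition~\ref{prop:sync}(ii) applies. A common nodewise threshold is therefore achieved if it exceeds $0.1$. It is not achieved if it is below $0.1$, even with a simultaneous start. For the threshold $0.11$, formula \eqref{eq:time} gives $t'=(\log11)/0.0184<131$.

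In contrast, \eqref{eq:sum} shows that \eqref{eq:old} certifies no common nodewise threshold below $5$, although prevalences never exceed $1$. For the averages over three disjoint groups, it certifies no common threshold below $0.3$, while the exact value is again $0.1$.

\section{Conclusions and future works}\label{sec:conclusion}

One convex program bounds the long-run state of the event-triggered SIS model for all admissible gains. The bound is the exact worst case when the long-run prevalences are at most $1/2$, and verifying higher thresholds is coNP-hard. The following questions are not settled here:
\begin{itemize}
\item Corollary~\ref{cor:iff} leaves open the ties $w_m^\T z=\bar d_m$.
\item For a simultaneous start with unbalanced tolerances and no extra updates, we have only bounds on $J_0$.
\item It would be useful to optimize the profile $b$ in \eqref{eq:design} together with the gains.
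\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:design}}

Since $b\le\pi$, condition \eqref{eq:design} says that $\sum_j\bar g_{ji}(b_j)\le a_i(b_i)$. Let $\mu(t)=1/(1-e^{-\kappa t})$, so that $\mu>1$ and $\dot\mu=-\kappa\mu(\mu-1)$. Put $X_i(t)=\min\{1,\mu(t)b_i\}$, with $X(0)=\one$.

We check that $\dot X\ge F(X)$, where $F$ is the Lipschitz cooperative field in \eqref{eq:F}. Where $\mu b_i>1$, we have $F_i(X)<0=\dot X_i$. Where $\mu b_i<1$, we use $X\le\mu b$, \eqref{eq:scaling} and the monotonicity of $\phi_i$ to get
\[
F_i(X)\le-\mu(1-b_i)a_i(b_i)+(1-\mu b_i)\mu a_i(b_i)=-\mu(\mu-1)b_ia_i(b_i)\le\dot X_i .
\]
The comparison principle gives $x(t)\le X(t)\le\mu(t)b$, and \eqref{eq:time} follows.

For the converse, Theorem~\ref{thm:main}(ii) gives $w_m^\T z<\bar d_m$ for all $m$ and $z_i<1/2$ for all $i$. Add $\nu>0$ to the right-hand side of each constraint of $\mathcal K$. As in Step~1, the enlarged set has a greatest element $z^\nu$, and
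\[
a_i(z_i^\nu)=\sum_j\bar g_{ji}(z_j^\nu)+\nu .
\]
In particular, all entries of $z^\nu$ are positive. As $\nu\downarrow0$, the vector $z^\nu$ decreases to a point of $\mathcal K$, which is at most $z$. Hence $b=z^\nu$ has the required properties for small $\nu$. \qed

\section{Proof of Proposition~\ref{prop:compare}}

The claims are trivial if $z=0$. Otherwise, let $y\ne0$ be as in \eqref{eq:y}. Since $y_j\le1$ and $l_{ji}\le\beta_{ji}$,
\[
\beta_{ji}-l_{ji}\psi_j(y_j)\ge l_{ji}(\sigma_j+\eta_j)\ge\tfrac12l_{ji}(1-\sigma_j)(\sigma_j+\eta_j).
\]
Comparing $\Psi$ with \eqref{eq:f} and using $\psi\le\phi$, we obtain
\[
\Psi(y)\ge p^\T f(y,\psi(y))\ge p^\T f(y,\phi(y))=0 .
\]
So $y$ satisfies the constraint in \eqref{eq:old} strictly, and therefore $0<p^\T y<\theta^*$. By \eqref{eq:old},
\[
\frac{w_m^\T y}{\bar d_m}\le\frac{p_m^*\,w_m^\T y}{\theta^*}\le\frac1{\theta^*}\sum_{i\in\supp(w_m)}p_iy_i .
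\]
The right-hand side is less than $1$. If the supports are disjoint, its sum over $m$ is also less than $1$. This proves both claims with $y$ in place of $z$.

It remains to see that $y=z$. If $z\le\pi$, then $y\le\pi$. If the objective is capped, then the inequalities just proved give $y_i<1/2$ for all $i$, so again $y\le\pi$. Step~5 now applies. \qed

\section{Proof of Proposition~\ref{prop:sync}}

Extra updates preserve \eqref{eq:trigger}. Hence \eqref{eq:F} and Step~2 remain valid, and only the lower bounds need proof. By Step~5 we have $y=z$. Choose $\lambda$, $\zeta$ and $h$ as in \eqref{eq:h}. Then
\[
h_i=\bigl(1-(1-\zeta)\rho_i\bigr)z_i\quad(i\in S),\qquad h\ge\lambda_0z,\qquad \lambda_0:=1-(1-\zeta)\rho\in(0,\lambda).
\]
The quotient $f_i(sz,h)/s$ is nonincreasing in $s$. By \eqref{eq:h}, there is thus $c>0$ with $f(sz,h)\ge csz$ for all $s\in(0,\lambda]$. Put $s(t)=\min\{\lambda,\lambda_0e^{ct}\}$. Then $\frac{d}{dt}(sz)\le f(sz,h)$.

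(i) Start from $x(0)=\hat x(0)=h$, and let node $i$ take an extra sample whenever $x_i=h_i\ne\hat x_i$. Each extra update of a node follows a triggered one, so updates do not accumulate. Since $F(z)=0$, the comparison principle gives $x(t)\le z$. In particular, $x_i\equiv\hat x_i\equiv0$ for $i\notin S$.

We claim that $\hat x_i\le h_i$ at all times for $i\in S$. While $\hat x_i=h_i$, we have $(1-\sigma_i)x_i-\eta_i\le\phi_i(z_i)<h_i$. So \eqref{eq:trigger} can fail only at a value $x_i<h_i$. After a sample below $h_i$, the state $x_i$ cannot pass $h_i$ without being sampled at $h_i$. This proves the claim.

It follows that $\dot x\ge f(x,h)$, and the comparison principle yields
\begin{equation}\label{eq:tube}
s(t)z\le x(t)\le z,\qquad t\ge0 .
\end{equation}
After a finite time we have $x_i\ge\lambda z_i>h_i$ for all $i\in S$, so the extra updates stop. Letting $\lambda\uparrow1$ proves (i).

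(ii) For $i\in S$ and $x_i\ge\lambda_0z_i$, the balance condition gives
\begin{align*}
\frac{(1+\sigma_i)x_i+\eta_i}{z_i}
&\ge1+\sigma_i+\frac{\eta_i}{z_i}-(1-\zeta)(1+\sigma_i)\rho\\
&\ge1+\rho_i-2(1-\zeta)\rho_i=\frac{h_i}{z_i}+\zeta\rho_i .
\end{align*}
Hence $h_i-x_i<\sigma_ix_i+\eta_i$. In view of \eqref{eq:tube}, condition \eqref{eq:trigger} with $\hat x_i=h_i$ cannot fail at a value $x_i<h_i$ either. So the solution in (i) has no update of any kind.

(iii) The field $x\mapsto f(x,x)$ is cooperative on $[0,1/2]^n$, because $(\beta_{ji}-l_{ji}s)s$ is nondecreasing for $s\le1/2$. We have $f(z,z)\le f(z,\phi(z))=0$. At $x=(1-\rho)z\le\phi(z)$, \eqref{eq:ray} gives $f(x,x)\ge f(x,\phi(z))\ge0$. Thus the $i$th component of the field is nonnegative on the lower $i$th face of the box $[(1-\rho)z,z]$ and nonpositive on the upper one. By the Poincar\'e--Miranda theorem, the field has a zero in this box. The simultaneous start at this zero is a constant solution. \qed

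\section{Proof of Theorem~\ref{thm:complexity}}

\textit{(Proof of (i)):} We first find $S=\supp(z)$. Call a nonempty set $U\subseteq\mathcal V$ \emph{supercritical} if some vector $q$ supported on $U$ satisfies
\[
q_i\ge1,\qquad\sum_j\beta_{ji}q_j-\delta_iq_i\ge1,\qquad i\in U.
\]
This is a linear feasibility problem, so a solution of polynomial bit size can be computed whenever one exists. For $s\le1/2$ we have $a_i(s)\le\delta_is+2(\delta_i+k_i)s^2$. By this and \eqref{eq:gbounds}, we can compute $\alpha>0$ of polynomial bit size such that $\alpha q\le\frac14\one$ and $\alpha q\in\mathcal K$, with slack at least $\alpha/2$ in the constraints indexed by $U$. In particular, $U\subseteq S$.

Conversely, \eqref{eq:z} and \eqref{eq:gbounds} give $\delta_iz_i<\sum_j\beta_{ji}z_j$ for $i\in S$. Hence every nonempty $U\subseteq S$ that receives no edge from $S\setminus U$ is supercritical. By \eqref{eq:z}, the set $S$ also contains all out-neighbors of its nodes. So $S$ consists exactly of the nodes reachable from supercritical strongly connected components, and it can be found in polynomial time.

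If $S$ is empty, then $z=0$. Otherwise $S$ itself is supercritical, and we regard $\mathcal K$ as a subset of $[0,1]^S$. On $[0,1/2]^S$, the constraint functions have Lipschitz constants of polynomial bit size. So $\mathcal K$ contains a known ball around $\alpha q$ whose radius has polynomial bit size. The constraint functions are piecewise rational, and their subgradients give an exact separation oracle.

Given such a ball and such an oracle, the ellipsoid method \cite{gls} finds $x\in\mathcal K$ with $\one^\T x\ge\one^\T z-\nu/2$ in time polynomial in the input size and $\log(1/\nu)$. Since $x\le z$, this means that $\|x-z\|_1\le\nu/2$.

Now let $\bar x_i\le1/2$ for all $i$. If $\Delta\le-\nu$, then Theorem~\ref{thm:main}(ii) gives $z_i\le\bar x_i-\nu$ for all $i$. If $\Delta\ge\nu$, then Theorem~\ref{thm:main}(i) gives $z_i\ge\bar x_i+\nu$ for some $i$. The computed vector distinguishes the two cases.

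\medskip
\textit{(Proof of (ii)):} We reduce from positive one-in-three satisfiability, which is NP-complete \cite{schaefer}, \cite[Problem~LO4]{gj}. An instance is a family of clauses, each a set of three variables. It is satisfiable if some assignment makes exactly one variable true in every clause. Define
\[
H(I)=\frac I{1+I},\qquad G(I)=H(I)\bigl(1-H(I)\bigr)=\frac I{(1+I)^2}.
\]
The function $G$ increases strictly on $[0,1]$ to $G(1)=1/4$ and satisfies $G(I)=G(1/I)$. Fix a rational $\tau\in(1,5/4]$ with $H(\tau^2)<\gamma$. A small rational $\varepsilon\in(0,1/20]$ will be chosen at the end.

\emph{The network.} Each variable $v$ has a memory node $\mathsf m_v$, a relay node $\mathsf r_v$ and a test node $\mathsf t_v$. Each clause $C$ has a test node $\mathsf t_C$. There is one output node $\mathsf o$. Let $R$ be the number of test nodes. Apart from the self-loops, the edges and their infection rates are as follows:
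\[
\begin{array}{ll}
\mathsf m_v\to\mathsf r_v: & 4,\\
\mathsf r_v\to\mathsf t_v: & 1/G(\tau),\\
\mathsf m_v\to\mathsf t_C\ \ (v\in C): & 4/(\tau+2/\tau),\\
\mathsf t\to\mathsf o\ \ (\text{every test node }\mathsf t): & 1/R,\\
\mathsf o\to\mathsf m_v: & \varepsilon .
\end{array}
\]
A memory node has self-loop rate $1$ and
\[
\delta=1-\tau/4,\qquad k=(\tau-1/\tau)/4,\qquad\sigma=\varepsilon,\qquad\eta=9/10 .
\]
It uses the gain $l=\varepsilon$ on all its outgoing edges, including the self-loop. Every other node has self-loop rate $\varepsilon$, $\delta=1$ and $k=\sigma=\eta=\varepsilon$, and uses $l=\beta$ on all its outgoing edges. The gains are admissible and the graph is strongly connected. The total infection rate into each node is bounded by a constant that depends only on $\tau$.

\emph{Long-run behavior.} Consider any solution with $x(0)\ne0$. We write $\omega(t)\simeq\omega_0$ if $\limsup_{t\to\infty}|\omega(t)-\omega_0|=O(\varepsilon)$, with a constant that depends only on $\tau$.

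At a node that is not a memory node, $|\hat x_i-x_i|\le2\varepsilon$, and $\limsup x_i$ is at most a constant less than $1$. So, for small $\varepsilon$, all controlled infection rates $\beta_{ji}-l_{ji}\hat x_j$ are eventually positive. A positive component of $x$ stays positive. By strong connectivity, all components are eventually positive.

At a memory node, put $I=\tau-(\tau-1/\tau)\hat x_i\in[1/\tau,\tau]$. From \eqref{eq:f},
\begin{equation}\label{eq:memory}
x_i(I/4-\varepsilon-x_i)\le\dot x_i\le x_i(I/4-x_i)+\varepsilon .
\end{equation}
Since $I/4\in[1/5,5/16]$, we have $\dot x_i\ge x_i/40$ on $[0,1/8]$ and $\dot x_i\le-1/40$ on $[1/2,1]$. Thus $x_i$ enters $[1/8,1/2]$ and stays there. From then on $|x_i-\hat x_i|\le7/8<\eta$, so the node is never updated again. Let $I_v$ be the final value of $I$ at $\mathsf m_v$. By \eqref{eq:memory}, $4x_{\mathsf m_v}\simeq I_v$.

At any other node $i$, let $P_i=\sum_{j\ne i}(\beta_{ji}-l_{ji}\hat x_j)x_j$. Then
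\[
|\dot x_i+x_i-(1-x_i)P_i|\le\varepsilon .
\]
If $P_i\simeq A$ for a constant $A\ge0$, then eventually $\dot x_i=-(1+A)(x_i-H(A))+O(\varepsilon)$. It follows that
\[
x_i\simeq H(A),\qquad(1-\hat x_i)x_i\simeq G(A).
\]
We apply this to the relay nodes, then to the test nodes, and then to the output node. At $\mathsf r_v$ the value of $A$ is $I_v$. At $\mathsf t_v$, $\mathsf t_C$ and $\mathsf o$ it is, respectively,
\[
A_v=\frac{G(I_v)}{G(\tau)},\qquad A_C=\frac{\sum_{v\in C}I_v}{\tau+2/\tau},\qquad
\Gamma=\frac1R\Bigl(\sum_vG(A_v)+\sum_CG(A_C)\Bigr).
\]
All these values are at most $\tau^2$; for $A_v$, note that $A_v\le(1+\tau)^2/(4\tau)\le\tau$. Hence there is a constant $c_1$, depending only on $\tau$, such that
\begin{equation}\label{eq:output}
\limsup_{t\to\infty}|x_{\mathsf o}(t)-H(\Gamma)|\le c_1\varepsilon,\qquad
\limsup_{t\to\infty}x_i(t)\le H(\tau^2)+c_1\varepsilon\quad\text{for all }i.
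\end{equation}

\emph{Satisfiable instances.} Take a satisfying assignment. Use the simultaneous start with $x_{\mathsf m_v}(0)=0$ for true $v$, with $x_{\mathsf m_v}(0)=1$ for false $v$, and with $x_i(0)=1/2$ elsewhere. By \eqref{eq:memory}, a memory node stays in $[0,1/2]$ in the first case and in $[1/8,1]$ in the second. It is therefore never updated. Thus $I_v=\tau$ for true $v$ and $I_v=1/\tau$ for false $v$. All $A_v$ and $A_C$ equal $1$, so $\Gamma=1/4$ and $H(\Gamma)=1/5$.

\emph{Unsatisfiable instances.} Take any solution with $x(0)\ne0$, and declare $v$ true if $I_v\ge1$. Some clause $C$ is violated. Its triple $(I_v)_{v\in C}$ lies in the compact set of points of $[1/\tau,\tau]^3$ that have either all entries at most $1$ or at least two entries at least $1$. On this set, consider the continuous function
\[
\bigl(\tfrac14-G(A_C)\bigr)+\sum_{v\in C}\bigl(\tfrac14-G(A_v)\bigr).
\]
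All four terms are nonnegative. If they all vanished, then $A_v=1$ would force $I_v\in\{\tau,1/\tau\}$ for each $v\in C$, and $A_C=1$ would force exactly one $I_v$ to equal $\tau$. No such triple lies in the set. So the function is bounded below by a rational $c_0\in(0,1/4]$ that depends only on $\tau$. Consequently $\Gamma\le1/4-c_0/R$. Since $H'\ge1/2$ on $[0,1/4]$, we get $H(\Gamma)\le1/5-c_0/(2R)$. Solutions with $x(0)=0$ have $x\equiv0$ and meet every threshold.

\emph{The thresholds.} Set $\bar x_{\mathsf o}=1/5-c_0/(4R)$, and $\bar x_i=\gamma$ at all other nodes. Choose $\varepsilon=c_2/R$, where the rational $c_2>0$ depends only on $\gamma$ and $\tau$. Take $c_2$ small enough for the estimates above, and such that
\[
c_1\varepsilon\le\min\Bigl\{\frac{c_0}{8R},\ \frac{\gamma-H(\tau^2)}2\Bigr\}.
\]
The instance can be built in polynomial time. By \eqref{eq:output}, every node other than $\mathsf o$ meets its threshold with margin at least $(\gamma-H(\tau^2))/2$. At the output node,
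\begin{align*}
J(e_{\mathsf o})\ge J_0(e_{\mathsf o})&\ge\bar x_{\mathsf o}+c_0/(8R)&&\text{if the instance is satisfiable},\\
J_0(e_{\mathsf o})\le J(e_{\mathsf o})&\le\bar x_{\mathsf o}-c_0/(8R)&&\text{otherwise}.
\end{align*}
So, under either initialization, the objective is achieved exactly when the instance is unsatisfiable. Since $R\le n$, the margin is at least $c_\gamma/n$ with $c_\gamma=\min\{c_0/8,\,(\gamma-H(\tau^2))/2\}$. \qed

\end{document}
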